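# Ensembling discounted VAW experts: a lower bound for the VAW meta-learner and nearly minimax regret for a discounted one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rokhlin and Karapetyants (2025) aggregate discounted Vovk–Azoury–Warmuth (DVAW) experts by an undiscounted VAW meta-learner. For bounded data and comparators, the leading term of their dynamic regret bound is $\sqrt{dTP}$, where $d$ is the dimension, $T$ the horizon and $P$ the path length. We show that their algorithm really incurs this term. With zero hints, their regularization and any $O(\ln T)$ discount factors, its worst-case regret is $\Omega(\sqrt{dTP})$ for $\ln^2T\lesssim P\lesssim T/d$. We then discount the meta-learner as well, and give the experts a small undiscounted ridge term. The regret drops to $\widetilde O(d+d^{2/3}T^{1/3}P^{2/3})$ on adversarial data, without restarts or clipping and with only $T$ known in advance. More generally, it is $\widetilde O(d+d(TV_p^2/d)^{p/(p+2)})$ simultaneously for all $p\in[1,2]$, where $V_p$ is the $p$-variation of the comparator, measured through its predictions. For this measure the bound is minimax optimal up to logarithmic factors whenever it is at most of order $T$.

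*Key words and phrases.* Vovk–Azoury–Warmuth algorithm; nested discounting; dynamic regret; lower bound; $p$-variation.

## 1. Introduction

A forecaster working with drifting data is naturally compared with a moving sequence $\mathbf u=(u_1,\dots,u_T)$ of linear predictors. The resulting dynamic regret [20] is usually estimated through the path length $P_T(\mathbf u)=\sum_{t<T}\|u_{t+1}-u_t\|_2$. Throughout the introduction, features, labels and comparators are bounded by constants, and $\widetilde O$ hides logarithmic factors.

The classical way to make least squares follow a drift is exponential forgetting. Jacobsen and Cutkosky [7] applied it to the Vovk–Azoury–Warmuth (VAW) forecaster [1, 14] and learned the discount factor by an ensemble. Rokhlin and Karapetyants [12] observed that ordinary VAW can serve as the meta-learner. Their algorithm VE-DVAW has regret $O(\ln^2T+d\ln T+\sqrt{dTP_T})$, and it has since been used for kernel regression [11, 13]. The other analyses of forgetting least squares and Newton methods that we know of also stop at $\sqrt{TP_T}$ [15, 17, 18].

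For curved losses, however, the optimal order is $T^{1/3}P_T^{2/3}$, as shown by Baby and Wang [3]. The dimension factor was later reduced to $d$ [19], to $d^{2/3}$ [16], and to $d^{1/3}$, which is optimal for the Euclidean path length [9]. These methods rely on learners launched at different times or on fixed-share updates, and they assume known bounds on the problem.

Forecasters that are linear in the labels cannot reach this order [2, 4], and each DVAW expert with zero hints is linear. This does not settle the matter for VE-DVAW, whose weights are signed, unbounded and data-dependent. Two questions arise. Is the square root in [12] an artifact of the proof? If it is not, can an ensemble built from VAW recursions alone avoid it?

We answer both. Theorem 3.2 shows that VE-DVAW with zero hints has worst-case regret $\Omega(\sqrt{dTP})$ over comparators of path length at most $P$, for $\ln^2T\lesssim P\lesssim T/d$, however its $O(\ln T)$ discount factors are chosen. Theorem 4.3 shows that discounting the meta-learner, together with a small change in the experts' regularization, gives
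$$
\widetilde O\Big(d+d\,(TV_p^2/d)^{p/(p+2)}\Big),\qquad 1\le p\le2 .
$$
Here $V_p$ is the $p$-variation of $\mathbf u$ in the seminorm $\max_t|\langle\cdot,x_t\rangle|$. The lower bound covers the modified experts too, so the discount in the meta-learner is essential. Theorem 4.4 shows that the new bound cannot be improved by more than logarithmic factors, in the range where it is at most of order $T$.

For $p=1$ we thus obtain the order $T^{1/3}P_T^{2/3}$ from constant forgetting factors. The result also goes beyond the path-length bounds of [3, 9, 16, 19] in three ways. It needs no prior bound on the data or the comparator. Its leading term is invariant under linear changes of coordinates, apart from a logarithm. And it covers rough comparators: a path that is $1/2$-Hölder in $t/T$ has $V_2=O(1)$ but may have $P_T\asymp\sqrt T$, in which case those bounds give $\widetilde O(T^{2/3})$ and ours gives $\widetilde O(T^{1/2})$. We do not recover the Euclidean factor $d^{1/3}$ of [9]; see Remark 4.6.

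The mechanism is as follows. A meta-learner with memory $n$ competes with the best expert separately on each of about $T/n$ windows. If the comparator moves by $P_j$ on window $j$, the bound of [12] suggests a cost $\sqrt{dnP_j}$, and these costs can again add up to $\sqrt{dTP_T}$. We prove that the best expert pays only $\widetilde O(d+\sqrt{dn}\,P_j)$, which is *linear* in $P_j$. The total is then $\widetilde O(dT/n+\sqrt{dn}\,P_T)$, and it remains to optimize $n$.

Forgetting least squares is used to combine base forecasts in [15], with a square-root guarantee. The idea that a locally chosen bandwidth repairs a linear smoother goes back, in the statistical setting, to Lepski, Mammen and Spokoiny [8]. For $x_t\equiv1$, our exponents of $T$ are those of online regression over Hölder classes of order $1/p$ [6, 10].

## 2. Preliminaries

At time $t=1,\dots,T$, where $T\ge2$, the forecaster sees $x_t\in\mathbb R^d$, outputs $\hat y_t$, and is then shown $y_t$. We suppose that $\|x_t\|_2\le a$, $|y_t|\le Y$ and $\|u_t\|_2\le R$, where $Y>0$. Put
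$$
f_t=\langle u_t,x_t\rangle,\qquad R_T(\mathbf u)=\frac12\sum_{t=1}^T(\hat y_t-y_t)^2-\frac12\sum_{t=1}^T(f_t-y_t)^2 .
$$
The letters $c,C$ denote positive absolute constants, which may change from line to line. Define
$$
\|w\|_x=\max_{t\le T}|\langle w,x_t\rangle|,\qquad
V_p(\mathbf u)=\max_{J,\ t_0<\dots<t_J}\Big(\sum_{j=1}^J\|u_{t_j}-u_{t_{j-1}}\|_x^p\Big)^{1/p}.
$$
Clearly,
$$
V_2\le V_1\le aP_T,\qquad V_2^2\le2a^2RP_T. \tag{2.1}
$$

For $\gamma\in[0,1]$, $\lambda>0$ and $\mu\ge0$, the forecaster $\mathscr A_\gamma(\lambda,\mu)$ starts from $\Sigma_0=\lambda I$, $b_0=0$ and predicts $z_t=\langle w_t,x_t\rangle$, where
$$
\Sigma_t=\gamma\Sigma_{t-1}+x_tx_t^\top+\mu I,\qquad w_t=\gamma\Sigma_t^{-1}b_{t-1},\qquad b_t=\gamma b_{t-1}+y_tx_t .
$$
For $\gamma=0$ the prediction is zero (by convention if $\mu=0$). The case $\mu=0$ is the DVAW forecaster of [7, 12] with zero hints, and $\mathscr A_1(\lambda,0)$ is VAW. A positive $\mu$ keeps the regularization from being forgotten, as in [5].

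With the convention $0^0=1$, put for $t\ge0$
$$
F_t^\gamma(w)=\gamma^t\lambda\|w\|_2^2+\sum_{s=1}^t\gamma^{t-s}\big[(\langle w,x_s\rangle-y_s)^2+\mu\|w\|_2^2\big].
$$
If $\gamma+\mu>0$, then
$$
W_t^\gamma:=\min_wF_t^\gamma(w)=\sum_{s=1}^t\gamma^{t-s}y_s^2-b_t^\top\Sigma_t^{-1}b_t,\qquad W_0^\gamma=0. \tag{2.2}
$$

A long exponential window is a nonnegative combination of shifted short ones. To make this precise, for $0\le\gamma\le\beta\le1$ put
$$
\kappa_{\beta,\gamma}(0)=1,\qquad \kappa_{\beta,\gamma}(j)=(\beta-\gamma)\beta^{j-1}\ge0,\quad j\ge1 .
$$
The generating function of this sequence is $(1-\gamma\zeta)/(1-\beta\zeta)$. Write $*$ for convolution of sequences indexed by $\mathbb Z_+$. Then for $\gamma\le\gamma'\le\beta$,
$$
\kappa_{\beta,\gamma'}*\kappa_{\gamma',\gamma}=\kappa_{\beta,\gamma},\qquad
\sum_{s=r}^t\kappa_{\beta,\gamma}(t-s)\gamma^{s-r}=\beta^{t-r},\qquad
\kappa_{\beta,\gamma}*F^\gamma(w)=F^\beta(w). \tag{2.3}
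$$
The second identity follows from the first, since $\kappa_{\gamma,0}(j)=\gamma^j$, and the third follows from the second.

The next lemma is the usual potential argument for VAW (cf. [1, 7]), summed with an arbitrary longer window.

**Lemma 2.1.** *Let $\gamma+\mu>0$, $h_t=x_t^\top\Sigma_t^{-1}x_t$ and $\phi_t=\ln\det(\Sigma_t/\lambda)$. Then $h_t\le1$, and*
$$
h_t\le\phi_t-\phi_{t-1}+d\ln(1/\gamma)\quad\text{if }\gamma>0, \tag{2.4}
$$
$$
\sum_{s=1}^t\beta^{t-s}(z_s-y_s)^2\le(\kappa_{\beta,\gamma}*W^\gamma)(t)+Y^2\sum_{s=1}^t\beta^{t-s}h_s,\qquad\beta\in[\gamma,1], \tag{2.5}
$$
$$
\sum_{t=1}^T(z_t-y_t)^2\le2Y^2T,\qquad\sum_{t=1}^Tz_t^2\le6Y^2T. \tag{2.6}
$$

*Proof.* We have $(1-h_t)\det\Sigma_t=\det(\Sigma_t-x_tx_t^\top)\ge\gamma^d\det\Sigma_{t-1}$. This gives $h_t\le1$, and also (2.4), because $h\le-\ln(1-h)$. Next,
$$
\begin{aligned}
\gamma^2b_{t-1}^\top\Sigma_t^{-1}b_{t-1}&=2\gamma\langle w_t,b_{t-1}\rangle-w_t^\top\Sigma_tw_t\\
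&\le\gamma\big(2\langle w_t,b_{t-1}\rangle-w_t^\top\Sigma_{t-1}w_t\big)-z_t^2\le\gamma b_{t-1}^\top\Sigma_{t-1}^{-1}b_{t-1}-z_t^2 .
\end{aligned}
$$
Since $b_t^\top\Sigma_t^{-1}b_t=\gamma^2b_{t-1}^\top\Sigma_t^{-1}b_{t-1}+2y_tz_t+y_t^2h_t$, formula (2.2) yields
$$
(z_t-y_t)^2\le W_t^\gamma-\gamma W_{t-1}^\gamma+y_t^2h_t .
$$
Weighted summation gives (2.5). By (2.3), $(\kappa_{1,\gamma}*W^\gamma)(T)\le F_T^1(0)\le Y^2T$, so the first inequality in (2.6) follows from (2.5) with $\beta=1$. For the second, use $z_t^2\le2(z_t-y_t)^2+2y_t^2$. □

**Lemma 2.2.** *Let $\hat y_t$ be the predictions of $\mathscr A_\beta(1,0)$, $\beta\in[1/2,1]$, run on features $z_t\in\mathbb R^M$ such that $\sum_tz_{t,k}^2\le6Y^2T$ for every $k$. Put $\pi_t=\kappa_{1,\beta}(T-t)$. Then*
$$
\sum_{t=1}^T(\hat y_t-y_t)^2\le\sum_{t=1}^T\pi_t\min_k\sum_{s=1}^t\beta^{t-s}(z_{s,k}-y_s)^2+1+MY^2\big[\ln(1+6Y^2T)+2(1-\beta)T\big].
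$$

*Proof.* Apply (2.5) at time $T$, with $(\beta,\gamma)$ replaced by $(1,\beta)$. Bound each $W_t^\beta$ by the smallest value of $F_t^\beta$ at a coordinate vector. By (2.3), the regularizer contributes $\sum_{t=1}^T\pi_t\beta^t\le1$. By (2.4), $\sum_th_t\le\phi_T+2M(1-\beta)T$. Finally, $\phi_T\le M\ln(\operatorname{tr}\Sigma_T/M)\le M\ln(1+6Y^2T)$. □

## 3. A lower bound for the VAW-ensembled algorithm

We will show that on most time blocks the undiscounted meta-learner behaves like a forecaster that is affine in the labels of the block. Such a forecaster cannot both follow a jump and suppress noise. This is known in minimax form [2, 4], but we need it for most positions of the jump.

For $\tau\in\{1,\dots,\ell\}$ let $\chi_\tau\in\mathbb R^\ell$ have coordinates $\mathbf 1\{j\ge\tau\}$. Denote the Frobenius norm by $\|\cdot\|_F$.

**Lemma 3.1.** *Let $0<\delta\le1$, $\delta\sqrt\ell\ge4$, $v\in\mathbb R^\ell$ and $A\in\mathbb R^{\ell\times\ell}$. Then for at least $3\ell/4$ values of $\tau$,*
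$$
r(\tau):=\|v+\delta(A-I)\chi_\tau\|_2^2+\tfrac14\|A\|_F^2\ \ge\ r_0:=\delta\sqrt\ell/64 .
$$

*Proof.* Suppose that $r(\tau)<r_0$ for more than $\ell/4$ values. Put $\Delta=\lceil\sqrt\ell/(4\delta)\rceil\le\sqrt\ell/(2\delta)$. Taking every $\Delta$-th of these values, we get $\tau_0<\dots<\tau_J$ with gaps at least $\Delta$ and
$$
J\ge\frac{\ell}{4\Delta}-1\ge\frac{\delta\sqrt\ell}{4}.
$$
The vectors $\psi_j=\chi_{\tau_{j-1}}-\chi_{\tau_j}$ are orthogonal, and
$$
\delta\|(A-I)\psi_j\|_2\le2\sqrt{r_0}\le\delta\sqrt\Delta/2\le\delta\|\psi_j\|_2/2 .
$$
Hence $\|A\psi_j\|_2\ge\|\psi_j\|_2/2$, and so $\|A\|_F^2\ge J/4$. But then $r(\tau)\ge J/16\ge r_0$ for every $\tau$, a contradiction. □

**Theorem 3.2.** *There are absolute constants $c,C_0>0$ with the following property. Let VAW $\mathscr A_1(\lambda,0)$ aggregate the experts $\mathscr A_{\gamma_k}(\overline\lambda,\mu)$, where $\gamma_1,\dots,\gamma_M\in[0,1]$ are arbitrary. For $P>0$ put*
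$$
\rho=\overline\lambda+\mu T,\qquad N_0=500M\Big(\ln\Big(1+\frac T\lambda\Big)+\frac{\rho^2T^2}{\lambda}\Big),\qquad N=\lceil\max\{P,N_0\}\rceil .
$$
*If $TP^2\ge C_0dN^3$, then there exist data and a comparator sequence with $a=Y=R=1$ and $P_T(\mathbf u)\le P$ such that*
$$
R_T(\mathbf u)\ge cP\sqrt{dT/N}. \tag{3.1}
$$
*In particular, the worst-case regret is at least $c\sqrt{dTP/2}$ whenever $\max\{1,N_0\}\le P\le T/(8C_0d)$.*

*Proof.* Put $\delta=P/(3N)\le1/3$ and $\ell=\lfloor T/(dN)\rfloor$. For $C_0\ge1$ the hypothesis gives $\ell\ge T/(2dN)$ and $\delta^2\ell\ge C_0/18$. Choose $C_0$ so large that $\delta\sqrt\ell\ge81\cdot256$. Then Lemma 3.1 applies, and
$$
D:=dr_0/4=d\delta\sqrt\ell/256\ge81 .
$$

(1) *The data.* Take unit vectors $q_1,\dots,q_d\in\mathbb R^d$ with $\langle q_i,q_j\rangle=1/2$ for $i\ne j$. The vector $w^*=\frac2{d+1}\sum_iq_i$ satisfies $\langle w^*,q_i\rangle=1$ and $\|w^*\|_2^2\le2$.

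Divide the first $Nd\ell$ rounds into $N$ blocks. In each block the features run through the cycle $q_1,\dots,q_d$ exactly $\ell$ times. Independently for each block, draw $\tau$ uniformly from $\{1,\dots,\ell\}$. Put $u_t=0$ before the $\tau$-th cycle of the block, and $u_t=\delta w^*$ in the rest of the block. Let $y_t=f_t+\varepsilon_t/2$, with independent uniform signs $\varepsilon_t$. In the rounds after the last block put $x_t=0$, $y_t=0$ and keep $u_t$ fixed.

Then $a=Y=R=1$ are valid bounds, $P_T(\mathbf u)\le2\sqrt2N\delta\le P$, and
$$
\mathsf ER_T(\mathbf u)=\frac12\sum_{t=1}^T\mathsf E(\hat y_t-f_t)^2 . \tag{3.2}
$$

(2) *The experts treat the $d$ feature values almost separately.* Fix an expert with $\gamma>0$ and a round with $x_t=q_i$. We have
$$
\Sigma_t=\rho_tI+\sum_jn_jq_jq_j^\top,\qquad\gamma b_{t-1}=\sum_jm_jq_j,
$$
where $0<\rho_t\le\rho$ and
$$
n_j=\sum_{s\le t:\,x_s=q_j}\gamma^{t-s},\qquad m_j=\sum_{s<t:\,x_s=q_j}\gamma^{t-s}y_s,\qquad|m_j|\le n_j .
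$$
The inverse of the Gram matrix of the $q_j$ is $2(I-\mathbf 1\mathbf 1^\top/(d+1))$. So in terms of $\xi_j=\langle w_t,q_j\rangle$ the equation $\Sigma_tw_t=\gamma b_{t-1}$ reads
$$
n_j\xi_j+2\rho_t\Big(\xi_j-\frac1{d+1}\sum_l\xi_l\Big)=m_j,\qquad j=1,\dots,d.
$$
If $\max_j|\xi_j|>1$, then at a maximizing index the second summand is nonzero and has the sign of $\xi_j$. This contradicts $|m_j|\le n_j$. Hence all $|\xi_j|\le1$, and $n_i\ge1$ gives $|\xi_i-m_i/n_i|\le4\rho$.

Thus the predictions of the experts satisfy
$$
|z_{t,k}|\le1,\qquad|z_{t,k}-z^0_{t,k}|\le4\rho, \tag{3.3}
$$
where $z^0_{t,k}$ is a linear combination, with deterministic coefficients, of the labels $y_s$ with $s<t$ and $x_s=x_t$. For $\gamma_k=0$ this holds with $z^0_{t,k}=0$.

(3) *Frozen weights make a large error.* Fix a block $B=(t_0,t_1]$, and let $\|\cdot\|_B$ be the Euclidean norm of a sequence restricted to $B$. Put
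$$
S_t=\lambda I+\sum_{s\le t}z_sz_s^\top,\quad\theta=S_{t_0}^{-1}\sum_{s\le t_0}y_sz_s,\quad g_t=\langle\theta,z_t\rangle,\quad g_t^0=\langle\theta,z_t^0\rangle .
$$
The vector $\theta$ minimizes $\lambda\|\theta\|_2^2+\sum_{s\le t_0}(\langle\theta,z_s\rangle-y_s)^2$, so $\lambda\|\theta\|_2^2\le T$. By (3.3),
$$
\|g-g^0\|_B^2\le\frac TN\cdot\frac T\lambda\cdot16M\rho^2\le1 . \tag{3.4}
$$

Condition on the previous blocks. On the $\ell$ rounds of $B$ with feature $q_i$, the sequence $g^0$ has the form $v_i+A_i(\delta\chi_\tau+\varepsilon^{(i)}/2)$. Here $v_i$ and $A_i$ are fixed, and $\varepsilon^{(i)}$ collects the signs of these rounds. Therefore
$$
\mathsf E\big(\|g^0-f\|_B^2\mid\tau\big)=\sum_{i=1}^dr_i(\tau),
$$
where $r_i$ is the function of Lemma 3.1 for $(v_i,A_i)$. By that lemma, the expected number of $i$ with $r_i(\tau)<r_0$ is at most $d/4$. By Markov's inequality, the sum is at least $dr_0/2=2D$ with probability at least $1/2$.

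Given $\tau$, the variable $X=\|g^0-f\|_B^2$ is the squared norm of an affine function of independent signs. Multiplying the constant term by one more independent sign does not change its law. So $X$ is distributed as $\|\sum_s\varepsilon_s\alpha_s\|_2^2$ for some fixed vectors $\alpha_s$, and
$$
\operatorname{Var}X=4\sum_{r<s}\langle\alpha_r,\alpha_s\rangle^2\le2(\mathsf EX)^2 .
$$
The Paley–Zygmund inequality gives $X\ge\mathsf EX/2$ with conditional probability at least $1/12$. Consequently,
$$
\mathsf P\big(\|g^0-f\|_B^2\ge D\big)\ge1/24 . \tag{3.5}
$$

(4) *Comparing the meta-learner with its frozen version.* For $s\in B$ put $\zeta_s=S_{t_0}^{-1/2}z_s$, and let
$$
H_B=\sum_{s\in B}\|\zeta_s\|_2^2,\qquad U_B=\max_{t\in B}\Big\|\sum_{t_0<s\le t}\varepsilon_s\zeta_s\Big\|_2 .
$$
Since $\hat y_t=z_t^\top S_t^{-1}\sum_{s<t}y_sz_s$, for $t\in B$ we have
$$
\hat y_t-g_t=z_t^\top S_t^{-1}\Big[\sum_{t_0<s\le t}(f_s-g_s)z_s-f_tz_t+\frac12\sum_{t_0<s<t}\varepsilon_sz_s\Big].
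$$
The Cauchy–Schwarz inequality and $S_t\succeq S_{t_0}$ imply
$$
|\hat y_t-g_t|\le\|\zeta_t\|_2\Big(\sqrt{H_B}\,\|f-g\|_B+\sqrt{H_B}+U_B/2\Big).
$$
If $H_B\le1/4$ and $U_B\le5$, then $\|\hat y-g\|_B\le\frac14\|f-g\|_B+\frac32$. Together with (3.4) this gives
$$
\|\hat y-f\|_B\ge\tfrac34\|g^0-f\|_B-\tfrac94 . \tag{3.6}
$$

(5) *Counting the blocks.* We have
$$
1+H_B\le\det\Big(I+\sum_{s\in B}\zeta_s\zeta_s^\top\Big)=\frac{\det S_{t_1}}{\det S_{t_0}} .
$$
By (3.3), $\prod_B(1+H_B)\le\det(S_T/\lambda)\le(1+T/\lambda)^M$. So for every realization, at most $5M\ln(1+T/\lambda)\le N/100$ blocks have $H_B>1/4$.

Given the jump positions, $\zeta_s$ depends only on the signs before time $s$. The martingale with increments $\varepsilon_s\zeta_s\mathbf 1\{\sum_{t_0<r\le s}\|\zeta_r\|_2^2\le1/4\}$, $s\in B$, has second moment at most $1/4$. By Doob's inequality, $\mathsf P(H_B\le1/4,\ U_B>5)\le1/100$.

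In view of (3.5), the expected number of blocks with $H_B\le1/4$, $U_B\le5$ and $\|g^0-f\|_B^2\ge D$ is at least $N(1/24-2/100)\ge N/50$. On each of them $\|\hat y-f\|_B^2\ge D/4$, by (3.6) and $D\ge81$. Now (3.2) gives
$$
\mathsf ER_T(\mathbf u)\ge ND/400\ge cP\sqrt{dT/N},
$$
so some realization satisfies (3.1). In the last assertion of the theorem $N\le2P$, which yields both the hypothesis $TP^2\ge C_0dN^3$ and the stated bound. □

*Remark 3.3.* In [12, Theorem 3.2] one has $M=O(\ln T)$, a fixed $\lambda$, $\overline\lambda\propto1/T$ and $\mu=0$. Then $N_0=O(\ln^2T)$. So for zero hints and $\ln^2T\lesssim P\lesssim T/d$, the term $\sqrt{dTP}$ of that theorem is sharp in all three parameters.

*Remark 3.4.* Some restriction on the hints is unavoidable, since in [12] the hint is itself an expert. For $d=1$ the proof applies, with $z^0=z$ and without the second summand in $N_0$, to any $M$ experts whose predictions lie in $[-1,1]$ and are affine in the past labels with deterministic coefficients. This includes sliding averages and DVAW with the hint $y_{t-1}$.

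## 4. A local regret bound and the DVAW-ensembled algorithm

Step (5) above used the fact that the meta-learner's Gram matrix only grows, so that it can change substantially on few blocks. We now let the meta-learner forget. Put
$$
K=\lfloor\log_2T\rfloor+1,\qquad\mu=T^{-4},\qquad\gamma_k=1-2^{-k},
$$
and let $\beta_m=\gamma_m$ for $1\le m<K$, and $\beta_K=1$. The algorithm has three levels.

1. The experts $\mathscr A_{\gamma_k}(\mu,\mu)$, $k=0,\dots,K$, are run on the features $x_t$ and produce $z_t=(z_{t,0},\dots,z_{t,K})$.
2. For $m=1,\dots,K$, the meta-learner $\mathscr A_{\beta_m}(1,0)$ is run on the features $z_t$. We denote this two-level algorithm by $\mathscr D_m$.
3. VAW $\mathscr A_1(1,0)$ aggregates the predictions of $\mathscr D_1,\dots,\mathscr D_K$.

We call the result DE-DVAW (DVAW-ensembled DVAW). The third level serves only to select $m$. In the estimates we use $L=\ln(T+a+Y)$, so that $K+1\le CL$.

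We begin with a statement about quadratic forms. Its proof stops at the first scale where a threshold is exceeded, in the spirit of Lepski's method [8]. No noise model is involved, and the rule is used only in the analysis.

**Lemma 4.1.** *Let $0\le Q_0\le\dots\le Q_m$ be quadratic forms on a real vector space, and let $A,v\ge0$. Suppose that $Q_0(y)\le A$ and $Q_k(f)\le2^kv^2$ for all $k$. Then*
$$
\min_{0\le k\le m}\big[Q_k(y)+A2^{-k}\big]\le Q_m(y-f)+A2^{-m}+2(m+1)\sqrt{2A}\,v .
$$

*Proof.* Put $Q_{-1}=0$. The functions $|\cdot|_k=(Q_k-Q_{k-1})^{1/2}$ are seminorms. Let $\sigma_k=(2A2^{-k})^{1/2}$ and $r_k=\min\{|y|_k,\sigma_k\}$. Since $r_k\le|y-f|_k+|f|_k$ and $|f|_k\le2^{k/2}v$,
$$
r_k^2\le r_k|y-f|_k+\sigma_k|f|_k\le\tfrac12r_k^2+\tfrac12|y-f|_k^2+\sqrt{2A}\,v .
$$
Rearranging and summing, we get
$$
\sum_{k=0}^mr_k^2\le Q_m(y-f)+2(m+1)\sqrt{2A}\,v .
$$
If $|y|_k\le\sigma_k$ for all $k$, the left-hand side equals $Q_m(y)$, and we take $k=m$. Otherwise let $j$ be the first index with $|y|_j>\sigma_j$. Then $j\ge1$, because $Q_0(y)\le A$. The left-hand side is at least $Q_{j-1}(y)+\sigma_j^2=Q_{j-1}(y)+A2^{-(j-1)}$, and we take $k=j-1$. □

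Fix $p\in[1,2]$ and a comparator sequence. For $2\le i\le T$ put
$$
\omega_i=V_p(u_1,\dots,u_i)^p-V_p(u_1,\dots,u_{i-1})^p\ge0,
$$
always with the same seminorm $\|\cdot\|_x$. An optimal subdivision for $(u_1,\dots,u_r)$ may be assumed to end at $r$, and it can be extended by any $s>r$. Hence
$$
\|u_s-u_r\|_x^p\le\sum_{r<i\le s}\omega_i,\qquad\sum_{i=2}^T\omega_i=V_p(\mathbf u)^p. \tag{4.1}
$$

The next lemma says that on every exponential window some expert has regret that is linear in the local variation.

**Lemma 4.2.** *Let $1\le m\le K$, $\beta=\beta_m$, $n=2^m$, and*
$$
v_t=\Big(\sum_{i=2}^t\beta^{(t-i)p/2}\omega_i\Big)^{1/p}.
$$
*Then for every $t\le T$,*
$$
\min_{0\le k\le m}\sum_{s=1}^t\beta^{t-s}\big[(z_{s,k}-y_s)^2-(f_s-y_s)^2\big]\le CL\Big[dY^2+Y\sqrt{dn}\,\big(v_t+R\sqrt{\mu n}\big)\Big].
$$

*Proof.* Note that $\gamma_k\le\beta$ for $k\le m$, and $\sum_{s=0}^t\beta^{t-s}\le n$. For $m=K$ the latter holds because $T+1\le2^K$.

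(1) *An increasing family of quadratic forms.* Keep the features fixed. By (2.2), $W_s^\gamma$ is a nonnegative quadratic form in the label vector. Write $W_s^\gamma(g)$ for its value at labels $g\in\mathbb R^t$, and put
$$
Q_k(g)=\big(\kappa_{\beta,\gamma_k}*W^{\gamma_k}(g)\big)(t).
$$
For $\gamma\le\gamma'\le\beta$ we have $F^{\gamma'}=\kappa_{\gamma',\gamma}*F^\gamma$ by (2.3). The minimum of a nonnegative combination is at least the same combination of the minima, so $W^{\gamma'}\ge\kappa_{\gamma',\gamma}*W^\gamma$. Convolving with $\kappa_{\beta,\gamma'}$ and using (2.3) again, we obtain
$$
0\le Q_0(g)\le\dots\le Q_m(g)\le W_t^\beta(g)\le\sum_{s=1}^t\beta^{t-s}g_s^2 . \tag{4.2}
$$

(2) *The loss of expert $k$.* The matrices of every expert satisfy $\mu I\preceq\Sigma_s\preceq((T+1)\mu+Ta^2)I$. Hence $0\le\phi_s\le CdL$, and
$$
\sum_{s=1}^t\beta^{t-s}(\phi_s-\phi_{s-1})=\phi_t-(1-\beta)\sum_{s=1}^{t-1}\beta^{t-1-s}\phi_s\le CdL .
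$$
For $k\ge1$ we have $\ln(1/\gamma_k)\le2\cdot2^{-k}$, so (2.4) gives $\sum_s\beta^{t-s}h_s\le CdL+2dn2^{-k}$. For $k=0$ the same bound follows from $h_s\le1$. Thus, by (2.5),
$$
\sum_{s=1}^t\beta^{t-s}(z_{s,k}-y_s)^2\le Q_k(y)+A2^{-k}+CdLY^2,\qquad A:=2dnY^2. \tag{4.3}
$$

(3) *The forms at the comparator's predictions.* Let $\gamma=\gamma_k$. Substituting $w=u_s$ in the definition of $W_s^\gamma(f)$, we get for $s\ge1$
$$
W_s^\gamma(f)\le\mu R^2\sum_{r=0}^s\gamma^{s-r}+\sum_{r=1}^s\gamma^{s-r}\|u_s-u_r\|_x^2 .
$$
Let $\nu$ be the measure on pairs $0\le r\le s\le t$ with weights $\kappa_{\beta,\gamma}(t-s)\gamma^{s-r}$. By (2.3), its total mass is $\sum_{r=0}^t\beta^{t-r}\le n$, and
$$
\nu\{r<i\le s\}=\beta^{t-i}\sum_{r<i}\gamma^{i-r}\le2^k\beta^{t-i}.
$$
Use (4.1), and then Minkowski's inequality in $L^{2/p}(\nu)$, which applies because $p\le2$:
$$
\begin{aligned}
Q_k(f)&\le\mu R^2n+\int\Big(\sum_{i=2}^t\omega_i\mathbf 1\{r<i\le s\}\Big)^{2/p}d\nu\\
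&\le\mu R^2n+\Big(\sum_{i=2}^t\omega_i\,(2^k\beta^{t-i})^{p/2}\Big)^{2/p}=\mu R^2n+2^kv_t^2 .
\end{aligned}
$$

(4) *Choosing the expert.* By (4.2), $Q_0(y)\le nY^2\le A$. So Lemma 4.1 applies with $v=v_t+R\sqrt{\mu n}$. Bounding $Q_m(y-f)$ by (4.2), we get
$$
\min_{k\le m}\big[Q_k(y)+A2^{-k}\big]\le\sum_{s=1}^t\beta^{t-s}(f_s-y_s)^2+2dY^2+4(m+1)Y\sqrt{dn}\,v .
$$
It remains to combine this with (4.3). □

To state the main result, put
$$
\Lambda_p(V)=\Big(\frac{TV^2}{dY^2}\Big)^{p/(p+2)}.
$$

**Theorem 4.3.** *Let $\|x_t\|_2\le a$, $|y_t|\le Y$ and $\|u_t\|_2\le R$. Then for every $p\in[1,2]$ the regret of DE-DVAW satisfies*
$$
R_T(\mathbf u)\le CL\Big[dY^2\Lambda_p\big(V_p(\mathbf u)\big)+(d+L)Y^2+\frac{R^2}{T^2}\Big]+1 . \tag{4.4}
$$
*The same bound holds for the two-level algorithm $\mathscr D_m$, with an $m$ that depends only on $T$ and $\Lambda_p(V_p(\mathbf u))$. In particular, for fixed $a,Y,R$,*
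$$
R_T(\mathbf u)=O\Big(\ln^2T+d\ln T+d^{2/3}T^{1/3}P_T(\mathbf u)^{2/3}\ln T\Big).
$$

*Proof.* (1) *Bounding the regret of $\mathscr D_m$.* Let $\beta=\beta_m$, $n=2^m$ and $N=T/n\ge1/2$. The weights of Lemma 2.2 are $\pi_T=1$ and $\pi_t=1-\beta\le1/n$ for $t<T$. Therefore
$$
\sum_{t=1}^T\pi_t\le3N,\qquad\sum_{t=s}^T\pi_t\beta^{t-s}=1,\qquad\sum_{t=i}^T\pi_t\beta^{(t-i)p/2}\le3 .
$$
The middle identity is (2.3). The last sum equals $1$ if $\beta=1$, and is at most $1+(1-\beta)/(1-\sqrt\beta)$ otherwise. By (4.1), $\sum_t\pi_tv_t^p\le3V_p^p$, and Hölder's inequality gives
$$
\sum_{t=1}^T\pi_tv_t\le3N^{1-1/p}V_p .
$$

Lemma 2.2 applies by (2.6). Together with the middle identity it yields
$$
2R_T^{\mathscr D_m}(\mathbf u)\le\sum_{t=1}^T\pi_t\min_k\sum_{s=1}^t\beta^{t-s}\big[(z_{s,k}-y_s)^2-(f_s-y_s)^2\big]+1+CLY^2(L+N).
$$
Insert Lemma 4.2. The terms containing $\mu$ sum to at most
$$
CL\,Nn\,YR\sqrt{d\mu}=CL\,Y\sqrt d\,R/T\le CL\,(dY^2+R^2/T^2).
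$$
Since $n=T/N$, we arrive at
$$
R_T^{\mathscr D_m}(\mathbf u)\le CL\Big[dY^2N+Y\sqrt{dT}\,N^{1/2-1/p}V_p+LY^2+\frac{R^2}{T^2}\Big]+\frac12 . \tag{4.5}
$$

(2) *Choosing $m$.* Put $\Lambda=\Lambda_p(V_p)$. If $\Lambda>T/2$, then (2.6), applied to the meta-learner, gives $R_T^{\mathscr D_m}(\mathbf u)\le Y^2T\le2dY^2\Lambda$ for every $m$.

Otherwise take the largest $m\in\{1,\dots,K\}$ with $N=T2^{-m}\ge\Lambda$. Then $N\le\max\{1,2\Lambda\}$, and
$$
Y\sqrt{dT}\,V_p=dY^2\Lambda^{1/2+1/p}\le dY^2N^{1/2+1/p}.
$$
So the second term in the brackets of (4.5) does not exceed the first. In both cases $\mathscr D_m$ satisfies (4.4), with $1/2$ in place of the final $1$.

(3) *The top level.* By (2.6) and Lemma 2.2 with $\beta=1$, the regret of DE-DVAW exceeds that of any $\mathscr D_m$ by at most $1/2+CL^2Y^2$. This proves (4.4). The last assertion is the case $p=1$, combined with (2.1). □

The standard construction with hidden signs (cf. [9, Section 5]) shows that (4.4) is optimal up to logarithmic factors.

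**Theorem 4.4.** *Let $T\ge d$, $p\in[1,2]$, $V\ge0$ and $\Lambda_p(V)\le T/d$. For every forecaster there exist data with $\|x_t\|_2\le1$, $|y_t|\le Y$, and comparators with $\|u_t\|_2\le Y\sqrt d$, $V_p(\mathbf u)\le V$, such that*
$$
R_T(\mathbf u)\ge\frac{dY^2}{256}\max\{1,\Lambda_p(V)\}.
$$
*For a randomized forecaster the same holds in expectation.*

*Proof.* Put $N=\max\{1,\lfloor\Lambda_p(V)\rfloor\}$, $\ell=\lfloor T/(dN)\rfloor\ge T/(2dN)$ and $\epsilon=1/(4\sqrt\ell)$. Take $N$ blocks, in each of which the features run $\ell$ times through the standard basis. On each block let $u_t$ be constant, with independent uniform coordinates in $\{\pm\epsilon Y\}$, drawn afresh for every block. Given the comparators, draw independent labels $y_t\in\{\pm Y\}$ with means $f_t$. In the remaining rounds put $x_t=0$, $y_t=0$ and keep $u_t$ fixed.

If $N=1$, then $V_p(\mathbf u)=0$. Otherwise $N\le\Lambda_p(V)$, and
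$$
V_p(\mathbf u)^2\le4\epsilon^2Y^2N^{2/p}\le\frac{dY^2N^{1+2/p}}{2T}\le V^2 .
$$

Each hidden sign affects $\ell$ labels. The Kullback–Leibler divergence between their two possible joint laws is
$$
\ell\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\ell\epsilon^2=\frac3{16}.
$$
By Pinsker's inequality, the total variation distance is less than $1/2$. So any guess of the sign is wrong with probability at least $1/4$, and $\mathsf E(\hat y_t-f_t)^2\ge\epsilon^2Y^2/4$ in every round of every block. The identity (3.2) holds here as well, and it gives $\mathsf ER_T(\mathbf u)\ge dN\ell\epsilon^2Y^2/8=dY^2N/128$. Finally, $N\ge\frac12\max\{1,\Lambda_p(V)\}$. □

*Remark 4.5.* The algorithm $\mathscr D_K$ has an undiscounted meta-learner, and Theorem 3.2 applies to it with $N_0=O(\ln^2T)$. For $a=Y=R=1$, inequalities (2.1) and (4.5) with $p=2$ bound its regret by $\widetilde O\big(d+\sqrt{dT\min\{P,P^2\}}\big)$. Under the hypothesis of Theorem 3.2, this matches (3.1) up to logarithmic factors. So changing the single number $\beta$, with the same experts, takes the worst-case regret at fixed $d$ and $P>0$ from order $T^{1/2}$ to order $T^{1/3}$, up to logarithms.

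*Remark 4.6.* The factor $d^{2/3}$ is optimal for $V_1$, whereas $d^{1/3}$ is optimal for the Euclidean path length [9]. Neither bound implies the other. For $a=Y=R=1$ and up to logarithms, our leading term with $p=1$ is smaller than $d^{1/3}T^{1/3}P_T^{2/3}$ exactly when $V_1<P_T/\sqrt d$. This happens when the comparator drifts in directions where the features are small.

There is also no conflict with the square-root lower bound of [7]. Its construction moves the comparator every $d$ rounds by an amount comparable with the labels. In that regime $\Lambda_1\asymp T/d$, and both rates reduce to $Y^2T$.

*Remark 4.7.* Apart from making the recursion with $\gamma=0$ well defined, the parameter $\mu>0$ is needed only to ensure $\phi_s\ge0$ in step (2) of Lemma 4.2. Its price is that an expert's update is no longer of rank one. A direct implementation of DE-DVAW takes $O(d^3\ln T+\ln^3T)$ arithmetic operations per round.

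## 5. Conclusion

With zero hints and $\ln^2T\lesssim P\lesssim T/d$, the term $\sqrt{dTP}$ in the regret bound of VE-DVAW cannot be reduced by a finer analysis or by another grid of the same size. It can be reduced by letting the meta-learner forget. Two nested levels of exponential forgetting, with a small persistent ridge term in the experts and a final VAW layer for tuning, attain the minimax regret up to logarithmic factors for every variation $V_p$, $1\le p\le2$.

We do not know whether Theorem 4.3 remains true for the original experts with $\mu=0$. It is also open whether nested discounting can attain the Euclidean dimension factor $d^{1/3}$ of [9].
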